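# Performance of Stabilizer Codes Beyond Half the Minimum Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random errors a stabilizer code must correct when only its parameters $[[n,k,d]]$ are known and syndromes are noiseless. On the depolarizing channel the answer can be twice the worst-case radius. For every $\epsilon>0$, every code with $d/n$ small enough in terms of $\epsilon$ has logical error rate $e^{-\Omega(d)}$ under optimal decoding, provided the expected number of errors is at most $(1-\epsilon)d/(1+k/n)$. No sparsity, CSS structure or non-degeneracy is assumed. We extend the bound to every channel bias $A\ge1$. At vanishing rate, explicit degenerate codes show that it is tight within a factor $1+1/(2A)$. On the phase flip channel, these codes fail on almost all errors of weight $d/2$, whatever the decoder. For minimum weight decoding on the depolarizing channel, we prove that every code of sufficiently low rate corrects all but an exponentially small fraction of the errors of each weight up to $(1/2+c)d$, where $c>0$ is an absolute constant.

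## 1 Introduction

A quantum code of distance $d$ corrects every error of weight at most $t=\lfloor(d-1)/2\rfloor$. A complete decoder usually corrects many heavier errors too. Forlivesi, Valentini and Chiani [1] measure this gain by $\beta_j$, the fraction of correctable errors of weight $j$. They bound $\beta_{t+1}$ through the weight enumerator of the logical operators, and find that it approaches one quickly for surface codes. Their bound requires knowledge of the enumerator, and degeneracy can make it vacuous, as happens for the Shor code.

This raises the question of whether the gain is a general law. Must $\beta_{t+1}$ tend to one as the distance grows? How far beyond $t$ must $\beta_j$ stay close to one, however degenerate the code is?

For classical codes, the fraction of correctable errors was studied in [2]. Classical codes of linear distance correct random errors up to the Johnson radius [3, 4, 5]. When $d/n$ is small, that radius is only $(1+o(1))d/2$. Improvements are known for large relative distance over alphabets of size at least four [5], and for very large alphabets [6]. Alrabiah and Guruswami ask whether binary linear codes always reach the full distance [7].

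Degeneracy obstructs the classical proofs. The $[[d^2,1,d]]$ Shor code has at least $d^d$ logical operators of minimum weight. Its correctable errors are not closed under removing a single-qubit error. Moreover, a bound on the number of candidate logical classes says nothing when $k=1$. The quantum guarantees we know of use more than $n,k,d$, such as enumerators [1, 8] or sparse generators [9].

Our results are the following.

- We bound the logical error rate in terms of how well the syndrome locates the error. This extends the Johnson radius to all stabilizer codes, for physical error rates up to $1/4$ (Theorem 1).
- For small $d/n$, optimal decoding reaches the radius $(1-\epsilon)d/(1+k/n)$ on the depolarizing channel, and a corresponding radius for each bias (Theorem 2).
- For low rate, every minimum weight decoder satisfies $1-\beta_{t+1}\le Ce^{-cd}$ on the depolarizing channel (Theorem 3).
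- On the phase flip channel, there are codes of vanishing rate and growing distance with $\beta_{t+1}\to0$ for all decoders (Theorem 4).

Section 2 fixes the notation, and Section 3 gives the decoding criterion. Sections 4 and 5 treat optimal and minimum weight decoding. Section 6 compares the guarantees with explicit codes.

## 2 Preliminaries and Background

### 2.1 Stabilizer Codes and Channels

We write Pauli errors additively, up to phase, as elements of $V=(\mathbb F_2^2)^n$. The weight of $e$ is $|e|$. A *fault* is an error of weight one, and "the faults of $e$" are its $|e|$ single-qubit components.

A code with $k\ge1$ has stabilizer $S$ and normalizer $N$, of dimensions $n-k$ and $n+k$. Every element of $N\setminus S$ has weight at least $d$. The syndrome of $e$ is the coset $e+N$, and the rate is $R=k/n$.

A *hyperplane* will mean a subspace $H$ of index two in $N$ that contains $S$. Each element of $N\setminus S$ lies outside at least half of the hyperplanes.

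Qubits suffer independent errors with probabilities
$$p_0=1-\rho,\qquad p_X=p_Y=\frac{\rho}{A+2},\qquad p_Z=\frac{A\rho}{A+2},$$
where $1\le A\le\infty$. The cases $A=1$ and $A=\infty$ are the depolarizing and phase flip channels. For a fault $g$, we write $p_g$ for the probability of its Pauli type.

### 2.2 Complete Decoding

Let $\rho_L$ be the logical error rate of the optimal decoder, which returns the most likely coset of $S$. For any decoder, $\beta_j$ is its success probability given $|e|=j$. Let $\beta_j^*$ be the maximum of $\beta_j$ over all decoders; the maximizer may depend on $j$. At $\rho=j/n$, the event $|e|=j$ has probability at least $1/\sqrt{8j}$. Hence
$$1-\beta_j^*\le\sqrt{8j}\;\rho_L(j/n).\tag{1}$$

We use the following consequence of the Chernoff bound. If $Y$ is a sum of independent variables in $[0,8]$ and $\mathbb EY\le m\le d$, then
$$\mathbb E(Y-m-\epsilon d)^+\le Ce^{-cd},\tag{2}$$
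where $c,C>0$ depend only on $\epsilon$.

The constants in Theorems 1 and 2 do not depend on $A$. We prove both for finite $A$. The case $A=\infty$ then follows by continuity, after halving $\epsilon$.

### 2.3 Locators

Let $u_{i,a}$, for $i\le n$ and $a\in\mathbb F_2^2$, be the standard basis of $\mathbb R^{4n}$. Put $\phi(e)=\sum_i(u_{i,e_i}-u_{i,0})$. Then
$$\|\phi(e)-\phi(e')\|^2=2|e+e'|.$$
For faults $g,g'$, the inner product $\langle\phi(g),\phi(g')\rangle$ is $2$ if they are equal, $1$ if they are distinct faults on one qubit, and $0$ otherwise.

**Definition.** A *locator* is a map $\psi$ from syndromes to $\mathbb R^{4n}$. Its *loss* is $\Lambda(e)=\|\phi(e)-\psi(e+N)\|^2$.

## 3 Logical Error Rate from Error Location

### 3.1 A Decoding Criterion

We show that decoding succeeds whenever some locator has loss appreciably below $d$. Comparing the minimum distance with the distance between posterior samples is an idea used for classical codes in [7]. Differentiating along a channel family is standard in area theorems, including those for stabilizer codes [10].

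Fix a hyperplane $H$ and $\ell\in N\setminus H$. Let $P(x)$ be the probability of the coset $x\in V/H$, and define the Bhattacharyya overlap
$$\Omega_H(\rho)=\sum_x\omega(x)\le1,\qquad \omega(x)=\sqrt{P(x)P(x+\ell)}.$$
Consider the decoder that samples $e'$ from the posterior given the syndrome. It satisfies
$$\Pr[e+e'\notin H]=\sum_x\frac{P(x)P(x+\ell)}{P(x)+P(x+\ell)}\le\frac{\Omega_H}{2}.$$
Averaging over hyperplanes gives
$$\rho_L\le\max_H\Omega_H.\tag{3}$$

**Proposition 1.** *Let $A<\infty$, $0<\rho_0<\rho_1\le2/7$ and $D<d$. Suppose that for each $\rho\in[\rho_0,\rho_1]$ some locator satisfies $\mathbb E(\Lambda-D)^+\le\xi$. Then, for every hyperplane $H$,*
$$\Omega_H(\rho_0)\le\Big(\frac{\rho_0}{\rho_1}\Big)^{c_0(d-D)}+\sqrt{\frac{8\xi}{d-D}},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Let $\mu(x)=\mathbb E[\phi(e)\mid e\in x]$. We first show that
$$\rho\,\Omega_H'(\rho)\ge c_0\sum_x\omega(x)\,\|\mu(x)-\mu(x+\ell)\|^2.\tag{4}$$

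Fourier transformation on $\mathbb F_2^2$ gives $\rho\,p_a'=\sum_{b\ne0}\gamma_b(p_{a+b}-p_a)$, where
$$\gamma_X=\gamma_Y=\frac{p_X}{1-4p_X},\qquad \gamma_X+\gamma_Z=\frac{p_X+p_Z}{1-2p_X-2p_Z}.$$
Since $p_Z\ge p_X$, we have $\gamma_b\ge p_b$ for each $b$. Summing over the qubits gives $\rho P'(x)=\sum_g\gamma_g\,(P(x+g)-P(x))$, where $g$ runs over all faults.

Put $h_g(x)=p_gP(x+g)/P(x)$. We differentiate $\Omega_H$ and use $\sum_x\omega(x+g)=\Omega_H$ to obtain
$$\rho\,\Omega_H'=\frac12\sum_x\omega(x)\sum_g\frac{\gamma_g}{p_g}\Big(\sqrt{h_g(x)}-\sqrt{h_g(x+\ell)}\Big)^2.\tag{5}$$

If $g$ is the Pauli $b$ on qubit $i$, then
$$h_g(x)=\sum_a\frac{p_bp_{a+b}}{p_a}\Pr[e_i=a\mid e\in x].$$
All coefficients are at most one, so $h_g\le1$. Each square in (5) is therefore at least $(h_g(x)-h_g(x+\ell))^2/4$.

Let $\delta\in\mathbb R^3$ list the differences $\Pr[e_i=a\mid e\in x]-\Pr[e_i=a\mid e\in x+\ell]$ for $a\ne0$. The three differences of $h_g$ on qubit $i$ form the vector $B\delta$, where
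$$B_{ba}=\frac{p_bp_{a+b}}{p_a}-\frac{p_b^2}{p_0}.$$
For $\rho\le2/7$, the diagonal entries of $B$ are at least $3/5$, and the others have modulus at most $2/7$. Thus $\|B\delta\|\ge\|\delta\|/35$. Qubit $i$ contributes at most $4\|\delta\|^2$ to $\|\mu(x)-\mu(x+\ell)\|^2$. This proves (4).

Now let $\Delta(x)=\mathbb E[\|\phi(e)-\mu(x)\|^2\mid e\in x]$. Independent samples from $x$ and $x+\ell$ differ by a logical operator, so
$$2d\le\Delta(x)+\Delta(x+\ell)+\|\mu(x)-\mu(x+\ell)\|^2.\tag{6}$$

A locator is constant on $x$, so $\Delta(x)\le\mathbb E[\Lambda\mid e\in x]$. Call $x$ *bad* if $\Delta(x)>(d+D)/2$. By the Jensen and Markov inequalities, bad cosets have total probability at most $2\xi/(d-D)$. By Cauchy–Schwarz, the terms with $x$ or $x+\ell$ bad contribute at most $\zeta=\sqrt{8\xi/(d-D)}$ to $\Omega_H$.

For all other $x$, the last term of (6) is at least $d-D$. Hence (4) gives
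$$\rho\,\Omega_H'\ge c_0(d-D)(\Omega_H-\zeta).$$
Integrating from $\rho_0$ to $\rho_1$ and using $\Omega_H(\rho_1)\le1$ completes the proof. ∎

### 3.2 The Johnson Radius

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. For any stabilizer code and any $A\ge1$, if*
$$\rho\le\frac14\qquad\text{and}\qquad n\Big(1-\sum_ap_a^2\Big)\le(1-\epsilon)d,$$
*then $\rho_L\le\max_H\Omega_H\le Ce^{-cd}$.*

*Proof.* Call the given error rate $\rho_0$, and set $\rho_1=(1+\epsilon/7)\rho_0$. Use the constant locator $\psi=\mathbb E\phi(e)$. Its loss is a sum of independent variables in $[0,2]$, with mean $n(1-\sum_ap_a^2)$.

The ratio of this mean to $\rho$ decreases with $\rho$. The mean is therefore at most $(1-\epsilon/2)d$ on $[\rho_0,\rho_1]$. Apply (2) and Proposition 1 with $D=(1-\epsilon/4)d$. ∎

On the depolarizing channel the condition reads $2\rho-\frac43\rho^2\le(1-\epsilon)d/n$. This is the quaternary Johnson radius.

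## 4 Quantum Codes with Optimal Decoding

The locator in Theorem 1 ignores the syndrome. At low noise, each stabilizer generator can be made to lower the mean loss by about $3p_X$. This gives our main result.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there are $\eta,c,C>0$ with the following property. Every $[[n,k,d]]$ stabilizer code with $d\le\eta n$ satisfies $\rho_L\le Ce^{-cd}$ whenever $A\ge1$ and*
$$\rho n\le\frac{(1-\epsilon)\,d}{\kappa},\qquad \kappa=2-\frac{3(1-R)}{A+2}.\tag{7}$$
*Likewise, $1-\beta_j^*\le Ce^{-cd}$ for each $j\le(1-\epsilon)d/\kappa$.*

On the depolarizing channel, $\kappa=1+R$.

*Remark on degeneracy:* A long Shor code illustrates the value $\kappa=1$. A $Z$ fault cannot be located within its block, and it costs a loss close to $2$. An $X$ or $Y$ fault is located, but the two types are confused, which costs $1/2$. The average over the three types is $1$. We will show that no code of vanishing rate does asymptotically worse.

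### 4.1 Reduced Syndromes

We first discard a small part of the syndrome. A similar removal of dense parts underlies the counting bounds of [11].

Fix an integer $K\ge2$. For a subspace $F$ with $N\subseteq F\subseteq V$, call the distinct nonzero images of faults in $V/F$ its *points*. Choose $F$ to minimize
$$\Psi_K(F)=K\dim(F/N)+\#\{\text{points}\}+\#\{\text{faults outside }F\}.\tag{8}$$
Let $\mathcal P$ be its set of points, and put $r=\dim(F/N)$.

**Lemma 1.** *The following hold.*

1. *$Kr\le6n$.*
2. *Each point is the image of fewer than $K$ faults.*
3. *A subspace $J\subseteq V/F$ contains at most $K\dim J$ points. At most $2K\dim J$ points either lie in $J$ or are congruent modulo $J$ to another point.*

*Proof.* The first claim follows from $\Psi_K(N)\le6n$.

If we enlarge $F$ by $J$, minimality shows that the last two terms of (8) fall by at most $K\dim J$ in total. Taking $J$ to be spanned by one point gives the second claim.

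The number of points falls by one for each point in $J$, and by $m-1$ for each other congruence class of $m$ points. This gives the third claim. ∎

### 4.2 Weight Enumerator of the Reduced Code

Let $\mathcal C$ be the binary code formed by the subsets of $\mathcal P$ with sum zero. Let $W(z)=\sum_{v\in\mathcal C}z^{|v|}$. The essential feature of the next bound is that the power of $z$ exceeds two.

**Lemma 2.** *For $0<z\le1$, we have $\log_2W(z)\le576\,K^2nz^3\ln(\mathrm e/z)$.*

*Proof.* Put $M=|\mathcal P|\le3n$. Let $E_\lambda$ contain each point independently with probability $\lambda$, and let $\nu(E)=|E|-\operatorname{rank}E$. Then $W(z)=\mathbb E\,2^{\nu(E_z)}$. An inequality of Samorodnitsky, in the form used in [12], states that
$$\log_2\mathbb E\,2^{\nu(E_z)}\le\mathbb E\,\nu(E_\lambda),\qquad\lambda=\log_2(1+z).\tag{9}$$

Here is a short proof of (9) for any set function $\nu$ whose increments lie in $[0,1]$. Let $L_0$ and $L_1$ be the left side conditioned on one element being absent or present. Then $0\le L_1-L_0\le1$, and convexity gives
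$$\log_2\big((1-z)2^{L_0}+z2^{L_1}\big)\le(1-\lambda)L_0+\lambda L_1.$$
Induction on the number of elements yields (9).

It remains to bound $\mathbb E\nu(E_\lambda)$. Its derivative in $\lambda$ is
$$U(\lambda)=\sum_{x\in\mathcal P}f_x,\qquad f_x=\Pr[x\in\operatorname{span}(E_\lambda\setminus\{x\})].$$
Lemma 1 gives $U\le K\lambda M$, and so $\mathbb E\nu(E_\lambda)\le K\lambda^2M/2$. We now improve this estimate.

Take independent copies $E,E'$ of $E_\lambda$, and put $J=\operatorname{span}E\cap\operatorname{span}E'$. Since $\dim J\le|E\cap E'|+\nu(E\cup E')$, we have $\mathbb E\dim J\le3K\lambda^2M$. Define
$$a_x=\max_{x'\in(\mathcal P\setminus\{x\})\cup\{0\}}\Pr[x+x'\in\operatorname{span}E].$$
For the maximizing $x'$, we have $a_x^2=\Pr[x+x'\in J]$. Lemma 1 therefore gives
$$\sum_xa_x^2\le6K^2\lambda^2M.\tag{10}$$

Consider the increasing event that defines $f_x$, and let $I_{x'}$ be the probability that $x'$ is pivotal for it. If $x'$ is pivotal, then $x+x'\in\operatorname{span}E$. Hence $I_{x'}\le a_x$, and also $f_x\le a_x$.

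Let $w_m$ be the weight at level $m$ in the $\lambda$-biased Fourier expansion of this event's indicator. The standard identities [13, §8.4] are
$$\sum_{m\ge1}w_m=f_x(1-f_x),\qquad \sum_mm\,w_m=\lambda(1-\lambda)f_x',$$
$$f_x'=\sum_{x'}I_{x'},\qquad w_1=\lambda(1-\lambda)\sum_{x'}I_{x'}^2.$$
They imply
$$2f_x(1-f_x)\le w_1+\sum_mm\,w_m\le(1+a_x)\lambda f_x'.$$
Consequently $\lambda f_x'\ge2f_x(1-2a_x)\ge2f_x-4a_x^2$.

Summing over $x$ and using (10) gives $(U/\lambda^2)'\ge-24K^2M/\lambda$. We integrate from $\lambda$ to $1$, where $U(1)\le M$, and find
$$U(\lambda)\le24K^2M\lambda^2\ln(\mathrm e/\lambda).$$
Finally, $\mathbb E\nu(E_\lambda)\le\lambda U(\lambda)$, and $z\le\lambda\le2z$ in (9). ∎

We now turn this into a statement about random errors. Let $y(e)$ be the set of points that are images of an odd number of faults of $e$. Call two qubits *linked* if they carry faults mapping to the same point. Call them *close* if they are at most two links apart. A qubit is linked to fewer than $3K$ others and is close to at most $9K^2$ others. Define:

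- $T(e)$, the largest weight of a word $v\in\mathcal C$ with $|v\cap y(e)|\ge\frac38|v|$;
- $Q(e)$, the number of qubits in the support of $e$ that are close to another qubit in that support.

**Lemma 3.** *There are $C_K,\rho_K>0$, depending only on $K$, such that for $\rho\le\rho_K$,*
$$\mathbb E\,2^{(T+Q)/(40K^2)}\le\exp\big(C_Kn\rho^{10/9}\big).$$

*Proof.* Any $m$ given points lie in $y(e)$ with probability at most $(K\rho)^m$. A union bound over words and their subsets gives $\mathbb E2^T\le W(4(K\rho)^{3/8})$. By Lemma 2, its logarithm is $O_K(n\rho^{9/8}\ln(1/\rho))$.

The graph of close pairs within the support of $e$ has a matching of size at least $Q/(20K^2)$. It therefore has at least $2^{Q/(20K^2)}$ matchings. The expected number of its matchings is at most $(1+\rho^2)^{9K^2n}$. Cauchy–Schwarz combines the two estimates. ∎

### 4.3 Construction of the Locator

For a point $x$, put
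$$p(x)=\sum_{g\mapsto x}p_g,\qquad \phi_x=\frac1{p(x)}\sum_{g\mapsto x}p_g\,\phi(g).$$
Given the syndrome, choose a smallest set $\hat y$ of points whose sum is $e+F$. Our locator is $\psi=\sum_{x\in\hat y}\phi_x$.

Put $w_g=\phi(g)-\phi_x$ if $g\mapsto x$, and $w_g=\phi(g)$ if $g\in F$. If $n_x$ faults of $e$ map to $x$, then
$$\phi(e)-\psi=\sum_{g\text{ of }e}w_g+\sum_x(n_x-\mathbf 1_{x\in\hat y})\,\phi_x.$$

At least half of the word $y(e)+\hat y\in\mathcal C$ lies in $y(e)$, so its weight is at most $T$. At most $Q$ points have $n_x\ge2$. The second sum thus has at most $T+Q$ nonzero terms.

Every term in either sum has norm $O_K(1)$ and is orthogonal to all but $O_K(1)$ other terms. Moreover, $w_g$ and $w_{g'}$ are orthogonal unless their qubits are close. Expanding the squared norm gives
$$\Lambda\le Y+C_K'(T+Q),\qquad Y=\sum_{g\text{ of }e}\|w_g\|^2.\tag{11}$$
Here $Y$ is a sum of independent variables in $[0,8]$, one for each qubit.

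**Lemma 4.** $\mathbb EY\le2\rho n-3p_X(n-k-r)\le(\kappa+6/K)\rho n$.

*Proof.* The variance formula gives $\mathbb EY=2\rho n-\sum_xp(x)\|\phi_x\|^2$. For each point,
$$p(x)\|\phi_x\|^2=\sum_{g\mapsto x}\frac{p_g}{p(x)}\sum_{g'\mapsto x}p_{g'}\langle\phi(g),\phi(g')\rangle\ge2p_X.\tag{12}$$

The three faults on a qubit sum to zero. So either all lie in $F$, or one lies in $F$ and the other two have the same image, or their images are three distinct points forming a line. Let $\mathcal P_2$ be the union of these lines, and let $\mathcal P_1=\mathcal P\setminus\mathcal P_2$.

For $x\in\mathcal P_1$, each fault mapping to $x$ has a companion on the same qubit. The bound (12) then improves to $3p_X$.

Now add the lines one at a time. A line that raises the rank by two adds three points, and a line that raises it by one adds at least two. Thus $2|\mathcal P_2|\ge3\operatorname{rank}\mathcal P_2$. The points span $V/F$, so
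$$3|\mathcal P_1|+2|\mathcal P_2|\ge3(n-k-r).$$
This proves the first inequality. The second follows from $3p_X\le\rho$ and Lemma 1. ∎

*Proof of Theorem 2.* Let $\rho_0$ satisfy (7). Take
$$\rho_1=(1+\epsilon/4)\rho_0,\qquad K=\lceil24/\epsilon\rceil,\qquad D=(1-\epsilon/4)d.$$
Since $\kappa\ge1$, every $\rho\le\rho_1$ satisfies $\rho n\le d$, and hence $\rho\le\eta$. Lemma 4 gives $\mathbb EY\le(1-\epsilon/2)d$. By (11),
$$(\Lambda-D)^+\le\big(Y-(1-3\epsilon/8)d\big)^++\big(C_K'(T+Q)-\epsilon d/8\big)^+.$$

The first term has exponentially small mean by (2). By Lemma 3, the second has mean at most $C'\exp(C_K\eta^{1/9}d-c'd)$, where $c',C'>0$ depend only on $\epsilon$. Choose $\eta\le\min(2/7,\rho_K)$ so that $C_K\eta^{1/9}\le c'/2$. Proposition 1 and (3) now bound $\rho_L$, and (1) bounds $1-\beta_j^*$. ∎

## 5 Quantum Codes with Minimum Weight Decoding

A minimum weight (MW) decoder returns an error of least Pauli weight with the observed syndrome. It can prefer a light error from a very unlikely coset, so Theorem 2 does not apply to it. At low rate we still obtain an exponential gain.

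**Theorem 3.** *There are absolute constants $c,C>0$ such that, on the depolarizing channel, every stabilizer code with $k\le cn$ and every MW decoder satisfy*
$$1-\beta_j\le Ce^{-cd}\qquad\text{for all }j\le(1/2+c)d.$$

For such codes, the leading coefficient $(1-\beta_{t+1})\binom n{t+1}$ of [1] is thus exponentially smaller in $d$ than its bounded distance value.

### 5.1 Reduction to an Average Distance

For a hyperplane $H$, put $d_H(e)=\min\{|e'|:e+e'\in N\setminus H\}$.

**Lemma 5.** *There is $c_1>0$ such that, if $k\le c_1n$ and $d\ge1/c_1$, then $\mathbb E\,d_H(e)\ge t+c_1d$ for every $H$ under depolarizing noise of rate $\rho=t/n$.*

*Proof of Theorem 3.* We may assume that $d$ is large and $t<j\le(1/2+c_1/8)d$. Let $e^{(j)}$ be a uniform error of weight $j$. We can couple it with $e$ so that their distance is $\big||e|-j\big|$. Since $d_H$ is 1-Lipschitz,
$$\mathbb E\,d_H(e^{(j)})\ge t+c_1d-\sqrt t-(j-t)\ge j+c_1d/2.$$

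Expose the $j$ faults in random order. Changing one choice, and swapping the two qubits in later choices, alters the error on at most two qubits. The martingale increments are therefore at most $2$. Azuma's inequality gives $\Pr[d_H(e^{(j)})\le j]\le e^{-c_1^2d/32}$.

If an MW decoder fails, then $d_H(e^{(j)})\le j$ for at least half of the hyperplanes. Hence $1-\beta_j\le2e^{-c_1^2d/32}$. ∎

### 5.2 Proof of Lemma 5

Suppose the lemma is false. Then some sequence of codes and hyperplanes has $k/n\to0$, $d\to\infty$ and $\mathbb E\,d_H(e)\le t+o(d)$. Passing to a subsequence, let $\rho\to\rho_*$. The Appendix treats $\rho_*>0$, so assume here that $\rho_*=0$.

Let $e'$ attain $d_H(e)$. Since $|e+e'|\ge d>2t$,
$$\mathbb E|\operatorname{supp}e\cap\operatorname{supp}e'|=o(d).\tag{13}$$

*Choice of $K$.* The minimum of (8) lies in $[0,6n]$, and halving $K$ lowers it by at least $Kr/2$. So some $K\in\{2,4,\dots,2^L\}$ has $Kr\le12n/L$. Letting $L$ grow slowly enough and using Lemma 3, we arrange that
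$$K(k+r)=o(n),\qquad\mathbb E(T+Q)=o(d).$$

*Classification of the qubits.* Since $F^\perp\subseteq S\subseteq F$, the commutation form on $F$ has rank $2(k+r)$. Take a maximal family of anticommuting pairs of elements of $F$, each element of weight at most two, with different pairs having disjoint supports. It has at most $k+r$ pairs. Elements of $F$ of weight at most two that avoid these supports all commute.

Discard these supports and all qubits linked to them. This removes $o(n)$ qubits. Call a fault *private* if it lies outside $F$ and no fault on another qubit has the same image. Each remaining qubit has one of three types.

- **(a)** Some fault lies in $F$. Commutation forces the other two faults to be private.
- **(b)** No fault lies in $F$, and at least two are private.
- **(c)** No fault lies in $F$, and two faults $g_1,g_2$ have partners $g_1',g_2'$ on other qubits with the same respective images.

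In type (c), the elements $g_1+g_1'$ and $g_2+g_2'$ of $F$ commute. So $g_1'$ and $g_2'$ are distinct faults on a single qubit. This holds for every choice of partners. It follows that each of the three faults $g$ has exactly one partner $\pi(g)$, and that $\pi$ is additive. Extend $\pi$ linearly to $V$, setting it to zero on all qubits not of type (c). Let $s_a,s_b$ be the fractions of qubits of types (a) and (b).

*Types (a) and (b) are rare.* Put $y=y(e)$, $y'=y(e')$ and $m=|y\setminus y'|$. The word $y+y'$ belongs to $\mathcal C$. Either its weight is at most $T$, or $|y'\setminus y|\ge\frac53m$. In both cases,
$$|e'|\ge|y'|\ge|y|+\tfrac23m-2T.$$
Also $\mathbb E|y|\ge(1-s_a/3)t-o(d)$. Therefore $\mathbb Em\le s_at/2+o(d)$.

On the other hand, each private fault of $e$ contributes to $m$ unless $e'$ acts on its qubit. By (13), $\mathbb Em\ge\frac23(s_a+s_b)t-o(d)$. The two bounds force $s_a,s_b\to0$ and $\mathbb Em=o(d)$.

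*The contradiction.* On average, all but $o(d)$ faults $g$ of $e$ now have the following properties. The qubit of $g$ has type (c), is not counted by $Q$, and lies outside the support of $e'$; and the image of $g$ lies in $y'$. For each such $g$, the partner $\pi(g)$ is a fault of $e'$, and these partners are distinct. Since $\mathbb E|e'|\le t+o(d)$,
$$\mathbb E|e'+\pi(e)|=o(d).\tag{14}$$

Generate three errors as follows. Independently on each qubit, with probability $3\rho/2$, put the same uniform nonidentity Pauli into two of the three, chosen at random. Each error $e_1,e_2,e_3$ has the channel distribution, and their sum is zero.

Then $e_1'+e_2'+e_3'$ is a sum of three elements of $N\setminus H$. It lies in $N\setminus H$, so its weight is at least $d$. But (14) and the linearity of $\pi$ make its expected weight $o(d)$, a contradiction. ∎

## 6 Examples and Comparison

*1) Codes that limit the guarantee.* The following construction combines parity checks with a Reed–Solomon code, in the manner of tensor product codes [14]. The low-weight words that would spoil a classical code become stabilizers.

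**Theorem 4.** *Let $q=2^s\ge4$ and $1\le t<q/2$. There is a $[[q^2,s,2t+2]]$ CSS code such that, for every $A\ge1$ and $1\le j\le q^2$,*
$$\beta_j^*\le\Pr\Big[\operatorname{Bin}\Big(j,\frac A{A+2}\Big)\le t\Big]+\frac{j^2}q.$$

*Proof.* Index the qubits by a row $i\in\mathbb F_q$ and a column $a\in\mathbb F_q$. For a binary array $v$, put
$$\sigma_i(v)=\sum_av_{ia}\,a,\qquad M_l(v)=\sum_ii^l\sigma_i(v).$$
Let $C_1$ consist of the arrays with all rows even and $M_0=\dots=M_{t-1}=0$. Let $C_2=C_1\cap\ker M_t$. Take $Z$ stabilizers from $C_2$ and $X$ stabilizers from $C_1^\perp$.

Any nonzero value of $\sigma_i$ is realized by a row of weight two. By the Vandermonde determinant, $M_t$ maps $C_1$ onto $\mathbb F_q$, so $k=s$. For the same reason, a word in $C_1\setminus C_2$ needs $t+1$ nonzero rows, and $t+1$ rows of weight two suffice. The $Z$ distance is therefore $2t+2$.

A logical $X$ operator has entries $b_i+\operatorname{Tr}(af(i))$, where $f$ is a polynomial of degree $t$. Its weight is at least $(q-t)q/2\ge2t+2$.

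In a random error of weight $j$, two faults share a row with probability at most $\binom j2/q$. Conditioned on distinct rows, the columns are independent and uniform.

Suppose that at least $t+1$ faults have type $Z$. Condition on everything except the columns of $t+1$ of them. The $X$ part of the error and the row parities are then fixed, while the vector $(M_0,\dots,M_t)$ of its $Z$ part is uniform. The syndrome depends only on $M_0,\dots,M_{t-1}$, but correction requires the right value of $M_t$. Any decoder therefore succeeds with probability at most $1/q$. ∎

*2) Phase flip channel.* Let $t\to\infty$ and $q/t^2\to\infty$. For $A=\infty$, Theorem 4 gives $\beta^*_{t+1}\to0$. The leading error coefficient is then asymptotically that of bounded distance decoding. In particular, Theorem 3 does not extend to this channel.

*3) Dependence on the bias.* The same codes have $k/n\to0$ and $d/n\to0$. For each fixed $\epsilon>0$, they satisfy $\beta_j^*\to0$ at $j=\lceil(1+\epsilon)\frac{A+2}{2A}d\rceil$. In this regime, Theorem 2 gives $\beta_j^*\to1$ for every code when $j\le(1-\epsilon)\frac{A+2}{2A+1}d$. The limiting radii are compared below.

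| Bias $A$ | Guaranteed for every code | Upper limit from Theorem 4 |
|---|---|---|
| $1$ | $d$ | $1.5\,d$ |
| $10$ | $0.571\,d$ | $0.600\,d$ |
| $100$ | $0.507\,d$ | $0.510\,d$ |
| $\infty$ | $0.5\,d$ | $0.5\,d$ |

*4) Separate decoding of CSS codes.* On the depolarizing channel, the $X$ and $Z$ parts of a typical error each carry two thirds of its weight. Separate bounded distance decoding of a CSS code thus reaches $3d/4$. For small $d/n$, Theorem 2 improves on this when $R<1/3$, and it also covers codes with no CSS structure.

## 7 Conclusions

At low rate and large distance, the advantage of complete decoding over bounded distance decoding holds for every stabilizer code on the depolarizing channel. When $k/n$ and $d/n$ tend to zero, optimal decoding asymptotically doubles the guaranteed radius. On the phase flip channel, the advantage can vanish for degenerate codes.

These results are asymptotic. The constants are too weak to be useful for short codes, and we give no efficient decoder. We have not determined the exact universal radius at finite bias. For depolarizing noise, with vanishing rate and relative distance, it lies between $d$ and $3d/2$.

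## Appendix

We finish the proof of Lemma 5 in the case $\rho_*>0$, where $d=\Theta(n)$. The quantum Singleton bound $n-k\ge2(d-1)$ gives $\rho\le1/4$.

Put $|e|_H=\min_{h\in H}|e+h|$. Since $|e|_H+d_H(e)\ge d$,
$$\mathbb E|e|_H\ge\rho n-o(n).\tag{15}$$
Fix a small $\alpha>0$. Delete each fault of $e$ independently with probability $\alpha$, and call the result $f$. It is a depolarizing error of rate $\tilde\rho=(1-\alpha)\rho$. We claim that the Shannon entropy of $f$ given $f+H$ is $o(n)$.

First we bound the entropy of the support. Let $\tilde f$ be an independent resample of $f$ given $f+H$. Given $f$, the deleted part $e+f$ occupies each qubit outside $\operatorname{supp}f$ with probability at least $\alpha\rho$. Since $\tilde f+(e+f)\in e+H$,
$$\mathbb E|e|_H\le\rho n-\alpha\rho\,\mathbb E|\operatorname{supp}\tilde f\setminus\operatorname{supp}f|.$$
Put $q_i=\Pr[f_i\ne0\mid f+H]$. By (15), $\sum_i\mathbb E\,q_i(1-q_i)=o(n)$. The binary entropy of $q_i$ is at most $2\sqrt{q_i(1-q_i)}$, so the support of $f$ has conditional entropy $o(n)$.

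Given the support and the coset, the remaining entropy is at most $\mathbb E\dim H_I$. Here $I=\operatorname{supp}e$, and $H_I$ is the subspace of $H$ supported on $I$.

Condition on $I$. At least $\frac12\dim H_I$ qubits $i$ occur as the first nonidentity position of some element $h^{(i)}\in H_I$. Visit them in increasing order, adding $h^{(i)}$ to the current error whenever this clears qubit $i$. Each visited qubit ends up clear with probability at least $1/3$, because $e_i$ is uniform over three values and independent of the earlier choices. Later steps do not alter it. Hence
$$\mathbb E|e|_H\le\rho n-\tfrac16\,\mathbb E\dim H_I.$$
Together with (15), this proves the claim.

Let $f'$ attain $d_H(f)$. The Lipschitz property gives $\mathbb E(|f'|-|f|)\le2\alpha t+o(n)$. At rate $\tilde\rho$, the coset $f+\ell+H$ is at least as likely as the single error $f'$. By Jensen's inequality and the entropy claim,
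$$\log_2\Omega_H(\tilde\rho)\ge\frac12\,\mathbb E\log_2\frac{P(f+\ell+H)}{P(f+H)}\ge-\alpha t\log_2\frac3{\tilde\rho}-o(n).$$

On the other hand, $n(2\tilde\rho-\frac43\tilde\rho^2)\le2t(1-\frac23\rho)\le(1-\rho_*/2)d$ for large $n$. Theorem 1 gives $\Omega_H(\tilde\rho)\le Ce^{-cd}$, with $c$ independent of $\alpha$. For small enough $\alpha$, the two bounds contradict each other. ∎
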